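\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper, total={6.3in, 9.2in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}[2]{\mathbb{D}\left({#1}\,\|\,{#2}\right)}

\begin{document}

\title{Convergence of Picard's Iteration under a Power Constraint for Additive-Noise Equations with Borel Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic differential equations with additive Brownian noise whose drift is an arbitrary Borel function of the current state plus a Lipschitz functional of the past. We prove that Picard's iteration converges to a strong solution whenever the mean energies of the iterates stay bounded. No continuity, growth or $L^p$ condition is imposed on the Borel part. The convergence holds in probability, faster than any geometric sequence, and in total variation. If the energies are uniformly integrable, it also holds in relative entropy, and the mutual information of the corresponding Gaussian feedback channel converges. For the iteration started at a Brownian motion with constant drift, Novikov's condition with any constant larger than $1/2$ implies all of these conclusions. A planar example shows that no constant smaller than $1/2$ suffices.
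\end{abstract}

\section{Introduction}

Fix $T>0$ and $d\ge1$. Write $C[0,T]$ for the space of continuous $\R^d$-valued paths, and put $\|\psi\|_t:=\sup_{s\le t}|\psi(s)|$. We study the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dY(t)=f(t,\xi,Y)\,dt+dW(t),\quad 0\le t\le T,\qquad Y(0)=0.
\end{equation}
Here $W$ is a standard Brownian motion in $\R^d$, and $\xi$ is an independent random element of a Polish space $S$. The functional $f:[0,T]\times S\times C[0,T]\to\R^d$ is Borel and {\em non-anticipative}: $f(t,x,\psi)$ depends on $\psi$ only through $\psi|_{[0,t]}$. Picard's iteration starts from a continuous process $Y^{(0)}$ adapted to $(\xi,W)$ and computes
\begin{equation}\label{picard}
Y^{(n+1)}(t)=\int_0^t f\big(s,\xi,Y^{(n)}\big)\,ds+W(t).
\end{equation}
We call
$$
\En_n:=\int_0^T\big|f\big(t,\xi,Y^{(n)}\big)\big|^2dt
$$
the {\em energy} of the $n$-th iterate. We only consider iterations in which every $\En_n$ is almost surely finite.

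Under Lipschitz and linear growth conditions on $f$, Ng and Han~\cite{NH} studied the convergence of (\ref{picard}) in relative entropy. Their aim was to approximate the mutual information of the Gaussian feedback channel with message $\xi$, encoder $f$ and output $Y$. The constraint that information theory puts on an encoder, however, concerns only its energy, and an encoder that quantizes its feedback is not even continuous. We show that, as far as the dependence on the current output is concerned, a bound on the energy can replace regularity altogether. Our conditions are as follows.
\begin{enumerate}
\item[\textbf{(M)}] (Measurable in the Present, Lipschitz in the Past) We have
$$f(t,x,\psi)=b(t,x,\psi(t))+h(t,x,\psi),$$
where $b$ is any Borel function, and $h$ is a Borel non-anticipative functional with $\E\int_0^T|h(t,\xi,0)|^2dt<\infty$ and $|h(t,x,\psi)-h(t,x,\tilde\psi)|\le K\|\psi-\tilde\psi\|_t$ for some constant $K$.
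\item[\textbf{(P)}] (Average Power Constraint) $\sup_n\E[\En_n]<\infty$.
\item[\textbf{(U)}] (Uniform Integrability) The family $\{\En_n\}_{n\ge0}$ is uniformly integrable.
\end{enumerate}
Clearly (\textbf{U}) implies (\textbf{P}). With $\mu_X$ denoting the law of $X$ and $\mathbb D$ the relative entropy, our main result is the following.

\begin{theorem}\label{main}
Suppose that $f$ satisfies {\rm(\textbf{M})}.
\begin{enumerate}
\item[1)] Let $A$ be an event with $\sup_n\E[\En_n\one_A]<\infty$. Then there is a random path $Y$, which satisfies the integral form of (\ref{sde}) almost surely on $A$, such that
$$
\big\|Y^{(n)}-Y\big\|_T^{1/n}\to0\quad\text{and}\quad\int_0^T\big|f\big(t,\xi,Y^{(n)}\big)-f(t,\xi,Y)\big|^2dt\to0
$$
in probability on $A$.
\item[2)] Under {\rm(\textbf{P})}, we may take $A=\Omega$. The limit $Y$ is then a strong solution of (\ref{sde}) with finite mean energy, and it is the only adapted solution with almost surely finite energy. Moreover, $\mu_{\xi,Y^{(n)}}\to\mu_{\xi,Y}$ in total variation.
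\item[3)] The drifts $f(\cdot,\xi,Y^{(n)})$ form a convergent sequence in $L^2([0,T]\times\Omega)$ if and only if {\rm(\textbf{U})} holds. In that case,
$$
\D{\mu_{Y^{(n)}}}{\mu_Y}\le\D{\mu_{\xi,Y^{(n)}}}{\mu_{\xi,Y}}\to0\quad\text{and}\quad\D{\mu_{Y^{(n)}}}{\mu_W}\to\D{\mu_Y}{\mu_W}.
$$
\end{enumerate}
\end{theorem}

Taking $A=\{\sup_n\En_n\le L\}$ and letting $L\to\infty$ gives a dichotomy: under (\textbf{M}), {\em Picard's iteration converges in probability outside the event that its energies are unbounded}. For instance, if $f(t,x,\psi)=b(t,\psi(t))$ with $b$ locally bounded and Borel, the iteration converges in probability wherever it stays bounded. Nothing of the kind holds without noise. M\"uller~\cite{Mu} gave an ordinary differential equation with a bounded continuous right-hand side and a unique solution whose successive approximations oscillate forever.

Conditions (\textbf{P}) and (\textbf{U}) refer to the iterates. They can be verified by a single integral involving only $f$, namely the one in Novikov's criterion.

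\begin{theorem}\label{novikov}
For $\kappa>0$, consider the condition
\begin{equation}\label{nov}
\E\exp\Big(\kappa\int_0^T|f(t,\xi,W)|^2dt\Big)<\infty,
\end{equation}
and let $Y^{(0)}(t)=vt+W(t)$ for some $v\in\R^d$.
\begin{enumerate}
\item[1)] If (\ref{nov}) holds for some $\kappa>1/2$, then {\rm(\textbf{U})} holds. So, under {\rm(\textbf{M})}, all the conclusions of Theorem~\ref{main} hold.
\item[2)] For $d=2$ and $T=10$, there are $v$ and a locally bounded Borel drift $f(t,x,\psi)=b(t,\psi(t))$ such that (\ref{nov}) holds for every $\kappa<1/2$ and (\ref{sde}) has a unique strong solution, of finite mean energy, and yet $|Y^{(n)}(T)|\to\infty$ with positive probability.
\end{enumerate}
\end{theorem}

We leave the case $\kappa=1/2$ open. By Khasminskii's lemma, a drift $b(t,y)$ satisfies (\ref{nov}) for every $\kappa$ if $b\in L^q_tL^p_y$ with $p,q\ge2$ and $d/p+2/q<1$. The same is true if $|b(t,y)|\le\beta(y_1)$ with $\beta\in L^2(\R)$, although such a drift need not be locally in $L^p$ for any $p>2$. Another consequence of Theorem~\ref{main} is that, for additive noise, the Lipschitz condition of~\cite{NH} can be relaxed to (\textbf{M}).

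\begin{corollary}\label{linear}
Suppose that $f$ satisfies {\rm(\textbf{M})} and $|f(t,x,\psi)|\le\zeta(x)+L\|\psi\|_t$ with $\E[\zeta(\xi)^2]<\infty$. Then {\rm(\textbf{U})} and all the conclusions of Theorem~\ref{main} hold for $Y^{(0)}\equiv0$.
\end{corollary}
\noindent Indeed, induction gives $\|Y^{(n)}\|_t\le(T\zeta(\xi)+\|W\|_T)e^{Lt}$, so the energies have an integrable majorant.

Much is known about the existence of strong solutions for irregular drifts. Zvonkin~\cite{Zv} and Veretennikov~\cite{Ve} treated bounded drifts, Krylov and R\"ockner~\cite{KR} subcritical ones, and R\"ockner and Zhao~\cite{RZ} critical ones. We refer to Luo and Zhao~\cite{LZ} for small form-bounded drifts and further references, and to~\cite{LZ,HR} for recent counterexamples. A preprint of \"Ust\"unel~\cite{Us} states strong existence for Markovian drifts whose Girsanov exponential lies in $L^{1+\varepsilon}$.

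Such results do not imply that (\ref{picard}) converges, because a limit point of the iterates need not solve the equation. The convergence theorems for (\ref{picard}) that we know in the literature assume continuity in the state. Yamada~\cite{Ya} and Taniguchi~\cite{Ta} use conditions of Osgood type, and Bahlali, Mezerdi and Ouknine~\cite{BMO} give a criterion for continuous coefficients. H\"older drifts are treated by averaging and sewing methods in~\cite{CG,BDG}. The closest work is that of Wei, Hu, Lv and Yuan~\cite{WHLY}, who prove convergence for $b\in L^q_tC^\alpha_y$ with $0<\alpha<1$ and $q>2/(1+\alpha)$. In that class they obtain factorial bounds on moments and almost sure convergence, which we do not claim in our generality.

Our proof starts from Zvonkin's idea of removing the drift with a backward heat equation. For (\ref{picard}), removing the drift of one iterate leaves a singular term that involves the preceding iterate. We therefore repeat the transformation all the way back to the first iterate. This is possible after truncating $b$ so that $|b|^2$ has a bounded potential. We allow each iterate its own random truncation level, and show that the logarithm of the resulting loss is at most linear in the energies. The gain per iteration, on the other hand, can be made arbitrarily large.

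\begin{remark}
Some restriction on the dependence on the past is needed. Tsirelson's drift~\cite{Ts} is bounded, so that (\textbf{U}) holds, but it admits no strong solution.

Additive noise is needed for the statements on relative entropy, although \cite[Theorem 1.1]{NH} is stated for a general Lipschitz diffusion coefficient. Consider $dY=g(Y(t))dW$ with $g=2+\tanh$ and $Y^{(0)}\equiv0$. If $\mu_{Y^{(n)}}\ll\mu_Y$ for some $n\ge1$, comparing quadratic variations gives $g(Y^{(n)})=g(Y^{(n-1)})$, that is, $Y^{(n)}=Y^{(n-1)}$. Repeating the comparison leads to $Y^{(1)}\equiv0$, which is false. So $\D{\mu_{Y^{(n)}}}{\mu_Y}=\infty$ for every $n\ge1$.
\end{remark}

Section~\ref{prelim} collects four propositions, whose proofs are in the appendices. Theorems~\ref{main} and~\ref{novikov} are proved in Sections~\ref{proofmain} and~\ref{proofnov}. Section~\ref{appl} treats mutual information.

\section{Preliminaries}\label{prelim}

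\subsection{Notations}

We work with a filtration $\{\mathcal F_t\}$ satisfying the usual conditions, for which $W$ is a Brownian motion and $\xi$ is $\mathcal F_0$-measurable. Put
$$\X:=S\times C[0,T],\qquad\nu:=\mu_\xi\times\mu_W.$$
We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm and $\|\cdot\|_2$ for the norm of $L^2[0,T]$.

A {\em field} is a Borel function $c(t,x,y)$ on $[0,T]\times S\times\R^d$. We suppress $\xi$ from the notation. Thus, for a process $X$, the symbols $c(X)$ and $f(X)$ stand for the processes $c(t,\xi,X(t))$ and $f(t,\xi,X)$, and $F(X)$ stands for $F(\xi,X)$ when $F$ is a function on $\X$. When no process is named, $\|c\|_2$ and $\|f\|_2$ are regarded as functions of $(x,\psi)\in\X$. We put
$$\En:=\|f\|_2^2,\qquad\|c\|_\Hs^2:=\int\|c\|_2^2\,d\nu .$$
A field is {\em elementary} if it equals $\sum_i\one_{S_i}(x)c_i(t,y)$ for a finite Borel partition $\{S_i\}$ of $S$ and $c_i\in C_c^\infty((0,T)\times\R^d;\R^d)$. Every $\R^d$-valued field with $\|c\|_\Hs<\infty$ can be approximated in this norm by elementary ones.

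A {\em shift} is a process $X(t)=\int_0^t\alpha_X\,ds+W(t)$, where $\alpha_X$ is progressively measurable and $\|\alpha_X\|_2<\infty$ almost surely. For shifts $X,X'$ and a Borel function $F:\X\to[0,\infty]$, we write
$$
F[X,X']:=\int_0^1F\big(\theta X+(1-\theta)X'\big)\,d\theta .
$$
In particular, $F[X,X]=F(X)$. Finally, let
$$\rho(\alpha):=\exp\Big(-\int_0^T\alpha\cdot dW-\frac12\|\alpha\|_2^2\Big).$$

\subsection{Absolute Continuity and Relative Entropy}

The two propositions below are consequences of Girsanov's theorem, in the spirit of \cite[Chapter 7]{LS}. They are proved in Appendices~\ref{appA} and~\ref{appB}. Applying Girsanov's theorem along the segment between two solutions is a known device; see, e.g.,~\cite{FF}.

\begin{proposition}\label{girs}
Let $X,X'$ be shifts and let $F:\X\to[0,\infty]$ be Borel.
\begin{enumerate}
\item[1)] $\E[\rho(\alpha_X)F(X)]\le\int F\,d\nu$. In particular, $\mu_{\xi,X}\ll\nu$.
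\item[2)] $\p\big((\xi,X)\in B,\ \|\alpha_X\|_2^2\le L\big)\le e^{L/2}\nu(B)^{1/2}$ for every Borel set $B$ and $L>0$.
\item[3)] There is a random variable $U\ge0$ with $\E[U]\le\log3+\log(1+\int F\,d\nu)$ such that
$$\log\big(1+F[X,X']\big)\le\|\alpha_X\|_2^2+\|\alpha_{X'}\|_2^2+U .$$
\end{enumerate}
\end{proposition}

\begin{proposition}\label{entropy}
Let $Y$ be an adapted solution of (\ref{sde}) and $X$ a shift, with $\En(Y)$ and $\En(X)$ almost surely finite. Put $\delta:=\alpha_X-f(X)$. Then
$$
\sup_B|\mu_{\xi,X}(B)-\mu_{\xi,Y}(B)|\le\E\big[(1-\rho(\delta))^+\big]\quad\text{and}\quad\D{\mu_{\xi,X}}{\mu_{\xi,Y}}\le\tfrac12\E\|\delta\|_2^2 .
$$
If $\E[\En(Y)]<\infty$, then also $\D{\mu_{\xi,Y}}{\nu}=\frac12\E[\En(Y)]$.
\end{proposition}

\subsection{A Damped Heat Equation}

For $\lambda\ge1$, let
$$
w(t):=\sqrt t\,e^{\lambda t},\qquad q(t):=\frac{w'(t)}{w(t)}=\lambda+\frac1{2t}.
$$
The next proposition, proved in Appendix~\ref{appC}, concerns the equation $\partial_tu+\frac12\Delta u=qu-c$ with $u(T)=0$ and a square-integrable source. The field $H$ plays the role of $\nabla u$.

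\begin{proposition}\label{heat}
There is an absolute constant $C_0\ge1$ with the following property. Let $\lambda\ge1$, and let $c$ be an $\R^d$-valued field with $\|c\|_\Hs<\infty$. Then there are an $\R^d$-valued field $u$, a matrix-valued field $H$ and a Borel function $N:\X\to[0,\infty]$ with
$$\int N^2d\nu\le C_0^2\|c\|_\Hs^2$$
such that, for any shifts $X,X'$, the following hold almost surely on $[0,T]$.
\begin{enumerate}
\item[1)] $H(X)$ is continuous and $|H(X)|\le N(X)$.
\item[2)] $\displaystyle u(X)(t)=\int_0^t\big(q\,u(X)-c(X)+H(X)\alpha_X\big)ds+\int_0^tH(X)\,dW$.
\item[3)] $|u(X)-u(X')|^2\le N^2[X,X']\,|X-X'|^2$. Moreover, with $0/0:=0$, the process $\gamma:=|H(X)-H(X')|/|X-X'|$ satisfies $\|\gamma\|_2^2\le N^2[X,X']$.
\end{enumerate}
\end{proposition}

\subsection{Truncation to Bounded Potentials}

For a field $g$ with values in $[0,\infty)$, define
$$
\mathcal U(g):=\sup_{t,x,y}\ \E\int_t^Tg\big(r,x,y+W(r)-W(t)\big)\,dr .
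$$
We say that $(x,\psi)\in\X$ {\em leaves} a Borel set $\Gamma\subset[0,T]\times S\times\R^d$ if $\{t:(t,x,\psi(t))\notin\Gamma\}$ has positive Lebesgue measure. The second part of the following proposition is a quantitative form of the classical approximation of smooth measures by measures with bounded potentials (compare~\cite{AM}). The proof is in Appendix~\ref{appD}.

\begin{proposition}\label{pot}
Let $g$ be a field with values in $[0,\infty)$.
\begin{enumerate}
\item[1)] If $\mathcal U(g)<\infty$ and $R\ge0$ is a continuous non-decreasing adapted process, then $\E\int_0^TR\,g(W)\,dt\le\mathcal U(g)\,\E[R(T)]$.
\item[2)] For any $a,\varepsilon>0$, there is a Borel set $\Gamma$ such that $\mathcal U(g\one_\Gamma)\le a/\varepsilon$ and
$$
\nu\Big\{(x,\psi):\int_0^Tg(t,x,\psi(t))\,dt\le a\ \text{ and $(x,\psi)$ leaves }\Gamma\Big\}\le e\,\varepsilon .
$$
\end{enumerate}
\end{proposition}

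\section{Proof of Theorem~\ref{main}}\label{proofmain}

By (\textbf{M}), the integral $\int\|h\|_2^2\,d\nu$ is finite. In this section, $C$ denotes constants that depend only on this integral. In particular, they do not depend on the parameter $\eta$ below.

\subsection{Splitting the Drift}

We first move most of $b$ into the Lipschitz part and truncate what remains.

\begin{lemma}\label{split}
Let $0<\eta<1$, and put $\tau_0:=\eta$ and $\tau_m:=e^m$ for $m\ge1$. There are a splitting $f=\tilde b+\tilde h$ as in {\rm(\textbf{M})}, with some Lipschitz constant $\tilde K$, Borel sets $\Gamma_0,\Gamma_1,\dots$, and a Borel function $\Phi:\X\to[1,\infty]$ with $\int\Phi\,d\nu\le C$, such that the following hold with $Q:=6(\En+\Phi)$.
\begin{enumerate}
\item[1)] $\mathcal U(|\tilde b|^2\one_{\Gamma_m})\le\tau_m^2$ for every $m\ge0$.
\item[2)] $\|\tilde b\|_2^2\le Q$ and $\|\tilde h\|_2^2\le Q$ on $\X$.
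\item[3)] $Q\ge1/\eta$ at every point of $\X$ that leaves $\Gamma_0$, and $Q\ge e^{m/2}$ at every point that leaves $\Gamma_m$, $m\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r>0$, let $B':=\{\eta^3/4<\|b\one_{\{|b|>r\}}\|_2^2<\infty\}$. As $r\to\infty$, the indicator of $B'$ tends to zero at every point of $\X$, whether or not $\|b\|_2$ is finite there. Fix $r$ such that $\nu(B')\le\eta$. Choose an elementary field $\beta$ for which $c:=b\one_{\{|b|\le r\}}-\beta$ satisfies $\|c\|_\Hs^2\le\eta^4/4$. Then $B'':=\{\|c\|_2^2>\eta^3/4\}$ has measure at most $\eta$. Put
$$
\tilde b:=b-\beta=b\one_{\{|b|>r\}}+c,\qquad\tilde h(t,x,\psi):=h(t,x,\psi)+\beta(t,x,\psi(t)).
$$

Apply 2) of Proposition~\ref{pot} to $g=|\tilde b|^2$, with $(a,\varepsilon)=(\eta^3,\eta)$ for $m=0$ and $(a,\varepsilon)=(e^m,e^{-m})$ for $m\ge1$. We obtain sets $\Gamma_m$ satisfying 1). The corresponding exceptional sets $B_m\subset\X$ satisfy $\nu(B_0)\le e\eta$ and $\nu(B_m)\le e^{1-m}$ for $m\ge1$. Hence
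$$
\Phi:=1+\|h\|_2^2+\|c\|_2^2+\eta^{-1}\one_{B'\cup B''\cup B_0}+\sum_{m\ge1}e^{m/2}\one_{B_m}
$$
has integral at most $C$. Both $\|\tilde b\|_2$ and $\|\tilde h\|_2=\|f-\tilde b\|_2$ are at most $2\|f\|_2+\|h\|_2+\|c\|_2$, so 2) follows from the Cauchy--Schwarz inequality.

For 3), we may assume $Q<\infty$, and hence $\|b\|_2<\infty$. Outside $B'\cup B''$, we then have $\|\tilde b\|_2^2\le\eta^3$. So a point that leaves $\Gamma_0$ lies in $B'\cup B''\cup B_0$. A point that leaves $\Gamma_m$, $m\ge1$, either lies in $B_m$ or satisfies $Q\ge\|\tilde b\|_2^2>e^m$.
\end{proof}

\subsection{The Main Estimate}

A {\em chain} is a sequence of shifts $\{X^k\}_{k\ge0}$ such that $\alpha_{X^{k+1}}=f(X^k)$ for all $k$. The following estimate holds for all chains, with no assumption on moments.

\begin{proposition}\label{key}
Assume {\rm(\textbf{M})}. For each $0<\eta<1$, there is a constant $C_\eta$, depending only on $\eta,f,\mu_\xi$ and $T$, with the following property. For any two chains $\{X^k\},\{\bar X^k\}$ and any $n\ge1$, there is a random variable $U\ge0$ with $\E[U]\le Cn$ such that, almost surely,
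$$
\|X^n-\bar X^n\|_T\le C_\eta\,\eta^{n/2}\exp\Big(C\sum_{k=0}^{n+1}\big(\|\alpha_{X^k}\|_2^2+\|\alpha_{\bar X^k}\|_2^2\big)+U\Big).
$$
\end{proposition}

\begin{proof}
Fix the objects given by Lemma~\ref{split}, and let $\lambda:=\max(1,\tilde K/\eta)$. Since $w'=qw\ge\lambda w$ and $w(0)=0$, we have
\begin{equation}\label{weight}
\int_0^tqw\,ds=w(t),\qquad\tilde K\int_0^tw\,ds\le\eta\,w(t),\qquad\sqrt t\le w(t).
\end{equation}

\paragraph{Step 1.} In this step, we construct the transformations, one for each finite word $\m$ in the alphabet $\{0,1,2,\dots\}$.

For the empty word, let $H_\emptyset$ be the identity matrix and $N_\emptyset:=1$. Given $H_\m$ and a letter $m$, let $(u_{\m m},H_{\m m},N_{\m m})$ be given by Proposition~\ref{heat} for the source
\begin{equation}\label{source}
c_{\m m}:=H_\m\,\tilde b\,\one_{\Gamma_m}.
\end{equation}
Apply 1) of Proposition~\ref{pot} with $R(t)=\|H_\m(W)\|_t^2$, or with $R\equiv1$ if $\m$ is empty. This gives $\|c_{\m m}\|_\Hs^2\le\tau_m^2\int N_\m^2\,d\nu$. So the construction can be continued indefinitely, and
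$$
\int N_\m^2\,d\nu\le\prod_{i}(C_0\tau_{m_i})^2\quad\text{for }\m=m_1m_2\cdots m_l .
$$
Put
$$
\sigma(m):=2^{m+2}C_0\tau_m,\qquad\sigma(\m):=\prod_i\sigma(m_i),\qquad F:=\sum_{\m\ne\emptyset}\frac{N_\m^2}{\sigma(\m)^2}.
$$
Since $\sum_{m\ge0}4^{-m-2}=1/12$, we have $\int F\,d\nu\le1$. By Proposition~\ref{girs}, $F[Z,Z']$ is almost surely finite for any shifts $Z,Z'$.

We also need to control stochastic integrals simultaneously for all words. For shifts $Z,Z'$, let $r(t):=\|Z-Z'\|_t$ and
$$
M_\m(t):=\int_0^t\frac{H_\m(Z)-H_\m(Z')}{r}\,dW,\qquad G(Z,Z'):=\sum_{\m\ne\emptyset}\frac{\|M_\m\|_T^2}{\sigma(\m)^2}.
$$
The integrand is bounded by the process $\gamma_\m$ from 3) of Proposition~\ref{heat}. As $r$ is continuous and non-decreasing, integration by parts gives
\begin{equation}\label{mart}
\Big|\int_0^t\big(H_\m(Z)-H_\m(Z')\big)dW\Big|=\Big|\int_0^tr\,dM_\m\Big|\le2\|M_\m\|_T\,\|Z-Z'\|_t .
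\end{equation}
The continuous adapted process $\sum_\m\sigma(\m)^{-2}\int_0^t\gamma_\m^2\,ds$ is at most $F[Z,Z']$. Stopping when it exceeds $2^j$ and applying Doob's inequality to each $M_\m$, we get
$$\E\big[G(Z,Z')\one_{\{F[Z,Z']\le2^j\}}\big]\le4\cdot2^j,\qquad j\ge0.$$
Summing over the dyadic ranges of $F[Z,Z']$ yields
\begin{equation}\label{Gbound}
\E\bigg[\frac{G(Z,Z')}{(1+F[Z,Z'])^2}\bigg]\le4+\sum_{j\ge1}4\cdot2^j\,4^{1-j}=20 .
\end{equation}

\paragraph{Step 2.} In this step, we assign a loss $L_k$ and a truncation level $j_k$ to each index $k\ge0$.

Let $\mathcal Y_k:=\{X^k,X^{k+1},\bar X^k,\bar X^{k+1}\}$ and $\mathcal Y_{-1}:=\emptyset$. Define
$$
L_k:=\max\big\{Q(Z),\ \|\alpha_Z\|_2^2,\ F[Z,Z'],\ G(Z,Z')\ :\ Z,Z'\in\mathcal Y_{k-1}\cup\mathcal Y_k\big\}\ge6 .
$$
We have
\begin{align*}
\log Q(Z)&\le\log6+\En(Z)+\log(1+\Phi(Z)),\\
\log(1+G)&\le2\log(1+F)+\log\big(1+G/(1+F)^2\big),
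\end{align*}
and $\En(X^i)=\|\alpha_{X^{i+1}}\|_2^2$, and likewise for $\bar X^i$. Apply 3) of Proposition~\ref{girs} to $\Phi$ and to $F$, and use (\ref{Gbound}). We find $U_k\ge0$ with
\begin{equation}\label{logL}
\log L_k\le C\sum_{i=(k-1)^+}^{k+2}\big(\|\alpha_{X^i}\|_2^2+\|\alpha_{\bar X^i}\|_2^2\big)+U_k,\qquad\E[U_k]\le C .
\end{equation}

Let $j_k$ be the smallest $m\ge0$ such that no member of $\mathcal Y_k$ leaves $\Gamma_m$. By 3) of Lemma~\ref{split}, we have $j_k\le1+2\log L_k$, and $j_k\ne0$ implies $\eta L_k\ge1$. If $j_k=0$, then $\sigma(j_k)=4C_0\eta$. Otherwise, $\sigma(j_k)\le4C_0e^{2j_k}\le4C_0e^2L_k^4$. In both cases,
\begin{equation}\label{sigma}
\sigma(j_k)\le C\eta L_k^5 .
\end{equation}

\paragraph{Step 3.} In this step, we derive a recursive inequality for the weighted diameters
$$
a_k:=\max_{Z,Z'\in\mathcal Y_k}\ \sup_{0<t\le T}\frac{|Z(t)-Z'(t)|}{w(t)},\qquad a_{-1}:=1 .
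$$
Since $|Z(t)-Z'(t)|\le\sqrt t\,\|\alpha_Z-\alpha_{Z'}\|_2$, we have $a_k\le2L_k^{1/2}<\infty$. Since $w$ is increasing, $\|Z-Z'\|_t\le a_kw(t)$ for $Z,Z'\in\mathcal Y_k$.

Fix $n\ge1$. For $0\le k\le n-1$, write $u_k,H_k$ for the fields attached to the word $j_{n-1}j_{n-2}\cdots j_k$, and put
$$\pi_{k,n}:=\sigma(j_{n-1})\cdots\sigma(j_k).$$
Let $H_n$ be the identity matrix. These words are random and anticipate the future. This causes no difficulty: there are countably many words, so we form all the stochastic integrals for deterministic words first and then select among them pathwise.

Let $\{Z^k\}$ be any of the four chains $\{X^k\}$, $\{X^{k+1}\}$, $\{\bar X^k\}$, $\{\bar X^{k+1}\}$. Then $Z^k\in\mathcal Y_k$ does not leave $\Gamma_{j_k}$. So (\ref{source}) and 2) of Proposition~\ref{heat} give, for $0\le k\le n-1$,
$$
u_k(Z^k)(t)=\int_0^t\big(q\,u_k(Z^k)-H_{k+1}(Z^k)\tilde b(Z^k)+H_k(Z^k)\alpha_{Z^k}\big)ds+\int_0^tH_k(Z^k)\,dW .
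$$
Sum these identities over $k$ and use $\alpha_{Z^k}=\tilde b(Z^{k-1})+\tilde h(Z^{k-1})$ for $1\le k\le n$. The result is
\begin{equation}\label{identity}
\begin{split}
Z^n(t)={}&W(t)+\int_0^t\tilde h(Z^{n-1})\,ds\\
&+\sum_{k=0}^{n-1}\Big[-u_k(Z^k)(t)+\int_0^tq\,u_k(Z^k)\,ds+\int_0^tH_k(Z^k)\,dW+\int_0^tR_k^Z\,ds\Big],
\end{split}
\end{equation}
where $R_0^Z:=H_0(Z^0)\alpha_{Z^0}$ and, for $1\le k\le n-1$,
$$
R_k^Z:=\big(H_k(Z^k)-H_k(Z^{k-1})\big)\tilde b(Z^{k-1})+H_k(Z^k)\tilde h(Z^{k-1}).
$$
In (\ref{identity}), the irregular drift $\tilde b$ appears only multiplied by a difference between consecutive iterates.

Subtract the identities (\ref{identity}) for two of the four chains, say $\{Z^k\}$ and $\{V^k\}$. By (\ref{weight}), the integrals in the first line differ by at most $\eta a_{n-1}w(t)$. To estimate the $k$-th bracket, put $\pi:=\pi_{k,n}$ and $\ell:=L_k^{1/2}\ge1$. For processes in $\mathcal Y_{k-1}\cup\mathcal Y_k$, the definition of $L_k$ gives two sets of bounds. First, $\|\tilde b\|_2$, $\|\tilde h\|_2$ and $\|\alpha\|_2$ are at most $\ell$. Second, for the word $j_{n-1}\cdots j_k$, the quantities $|H_k|$, $\|\gamma\|_2$, $\|M\|_T$ and the difference quotient of $u_k$ are at most $\pi\ell$. Therefore:
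\begin{itemize}
\item The terms $u_k(Z^k)(t)$ and $u_k(V^k)(t)$ differ by at most $\pi\ell a_kw(t)$. By (\ref{weight}), so do their integrals against $q$.
\item By (\ref{mart}), the stochastic integrals differ by at most $2\pi\ell a_kw(t)$.
\item For $k\ge1$, the pair $Z^k,Z^{k-1}$ is contained in $\mathcal Y_{k-1}$ or in $\mathcal Y_k$. By the Cauchy--Schwarz inequality, the first term of $R_k^Z$ has integral at most $\pi\ell^2(a_k+a_{k-1})w(t)$ in norm. The same holds for $R_k^V$.
\item For $k\ge1$, the second terms of $R_k^Z$ and $R_k^V$ differ by at most
$$|H_k(Z^k)-H_k(V^k)|\,|\tilde h(Z^{k-1})|+|H_k(V^k)|\,|\tilde h(Z^{k-1})-\tilde h(V^{k-1})|,$$
whose integral is at most $\pi\ell^2a_kw(t)+\pi\ell\eta a_{k-1}w(t)$.
\item Each of $R_0^Z,R_0^V$ has integral at most $\pi\ell^2\sqrt t\le\pi\ell^2a_{-1}w(t)$ in norm.
\end{itemize}
Adding these bounds and dividing by $w(t)$, we obtain, for all $n\ge1$,
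\begin{equation}\label{rec}
a_n\le\eta a_{n-1}+s_n,\qquad s_n:=7\sum_{k=0}^{n-1}\pi_{k,n}L_k(a_k+a_{k-1}).
\end{equation}

\paragraph{Step 4.} In this step, we solve (\ref{rec}).

Let $s_0:=0$ and $z_n:=a_n+s_n+\sqrt\eta\,a_{n-1}$. By (\ref{sigma}),
$$
s_{n+1}=\sigma(j_n)\big(s_n+7L_n(a_n+a_{n-1})\big)\le7\sigma(j_n)L_n\eta^{-1/2}z_n\le C\sqrt\eta\,L_n^6z_n .
$$
Hence, by (\ref{rec}),
$$
z_{n+1}\le2s_{n+1}+(\eta+\sqrt\eta)a_n\le C\sqrt\eta\,L_n^6z_n .
$$
Since $z_0\le3L_0$, it follows that
$$
\|X^n-\bar X^n\|_T\le w(T)z_n\le3w(T)\,(C\sqrt\eta)^n\prod_{k=0}^{n-1}L_k^7 .
$$
Together with (\ref{logL}), this proves the proposition with $C_\eta=3w(T)$.
\end{proof}

\subsection{Proof of 1)}

Suppose that two chains satisfy $\E[\|\alpha_{X^k}\|_2^2\one_A]\le P$ and $\E[\|\alpha_{\bar X^k}\|_2^2\one_A]\le P$ for all $k$. The exponent in Proposition~\ref{key} then has integral at most $C(1+P)n$ over $A$. By Markov's inequality, for all $n\ge1$ and $0<\eta<1$,
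\begin{equation}\label{forget}
\p\Big(A\cap\big\{\|X^n-\bar X^n\|_T>C_\eta\eta^{n/4}\big\}\Big)\le\frac{C(1+P)}{\log(1/\eta)} .
\end{equation}
Take $X^k=Y^{(k+1)}$, $\bar X^k=Y^{(k+1+p)}$ and $P=\sup_n\E[\En_n\one_A]$. The bound (\ref{forget}) is uniform in $p$, and its right-hand side tends to zero with $\eta$. So $\{Y^{(n)}\}$ is Cauchy in probability on $A$, and we call its limit $Y$. Letting $p\to\infty$, we see that (\ref{forget}) also holds for $\|Y^{(n+1)}-Y\|_T$. Thus
$$
\limsup_{n\to\infty}\p\Big(A\cap\big\{\|Y^{(n)}-Y\|_T^{1/n}>2\eta^{1/4}\big\}\Big)\le\frac{C(1+P)}{\log(1/\eta)},
$$
and the first convergence follows on letting $\eta\to0$.

Next, let $\Xi:\X\to L^2[0,T]\cup\{\partial\}$ send $(x,\psi)$ to $f(\cdot,x,\psi)$ if $\En(x,\psi)<\infty$, and to an isolated point $\partial$ otherwise. This is a Borel map into a separable metric space. Given $\varepsilon>0$, choose $L>P/\varepsilon$. By Lusin's theorem, $\Xi$ is uniformly continuous on some compact set $\mathcal K$ with $e^{L/2}\nu(\mathcal K^c)^{1/2}\le\varepsilon$. By Markov's inequality and 2) of Proposition~\ref{girs},
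$$\p\big(A\cap\{(\xi,Y^{(n)})\notin\mathcal K\}\big)\le2\varepsilon\quad\text{for all }n\ge1.$$
Since $\mathcal K$ is closed, the same bound holds for $Y$. As $\varepsilon$ is arbitrary, $\Xi(\xi,Y^{(n)})\to\Xi(\xi,Y)$ in probability on $A$. Hence $\En(Y)<\infty$ almost surely on $A$, and $\|f(Y^{(n)})-f(Y)\|_2\to0$ in probability on $A$. Passing to the limit in (\ref{picard}) completes the proof of 1).

\subsection{Proof of 2)}

Every $Y^{(n)}$ is adapted to the augmented filtration of $(\xi,W)$, so $Y$ is a strong solution. Fatou's lemma gives $\E[\En(Y)]<\infty$.

Let $\bar Y$ be another adapted solution with $\En(\bar Y)<\infty$ almost surely. The constant sequences $X^k=Y$ and $\bar X^k=\bar Y$ are chains, and (\ref{forget}) applies with $A=\{\En(Y)+\En(\bar Y)\le P\}$. Letting $n\to\infty$, then $\eta\to0$, and then $P\to\infty$, we get $Y=\bar Y$.

Finally, apply Proposition~\ref{entropy} to $X=Y^{(n)}$, for which
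$$\delta=\delta_n:=f(Y^{(n-1)})-f(Y^{(n)}).$$
By 1), $\|\delta_n\|_2\to0$ in probability. So $\rho(\delta_n)\to1$ in probability, and the total variation distance tends to zero.

\subsection{Proof of 3)}

If the drifts form a convergent sequence in $L^2([0,T]\times\Omega)$, then $\{\En_n\}$ converges in $L^1$ and (\textbf{U}) holds. Conversely, under (\textbf{U}), statement 1) and Vitali's theorem give $\E\|f(Y^{(n)})-f(Y)\|_2^2\to0$. By the data processing inequality and Proposition~\ref{entropy},
$$
\D{\mu_{Y^{(n)}}}{\mu_Y}\le\D{\mu_{\xi,Y^{(n)}}}{\mu_{\xi,Y}}\le\tfrac12\E\|\delta_n\|_2^2\to0 .
$$
Proposition~\ref{entropy}, applied with the zero drift in place of $f$, also gives $\D{\mu_{\xi,Y^{(n)}}}{\nu}\le\frac12\E[\En_{n-1}]$. Therefore
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\D{\mu_{\xi,Y^{(n)}}}{\nu}\le\tfrac12\E[\En(Y)]=\D{\mu_{\xi,Y}}{\nu}<\infty .
\end{equation}
For any process $X$, the chain rule reads
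\begin{equation}\label{chain}
\D{\mu_{\xi,X}}{\nu}=\D{\mu_{\xi,X}}{\mu_\xi\times\mu_X}+\D{\mu_X}{\mu_W}.
\end{equation}
Both terms on the right are lower semicontinuous under convergence of $\mu_{\xi,X}$ in total variation. By 2) and (\ref{limsup}), each of them, evaluated at $X=Y^{(n)}$, must converge to its value at $X=Y$. This completes the proof of Theorem~\ref{main}. \qed

\section{Proof of Theorem~\ref{novikov}}\label{proofnov}

\subsection{Proof of 1)}

Let $\Lambda$ be the expectation in (\ref{nov}). Put $\En_{-1}:=|v|^2T$ and $e_n:=(\E[\En_n^2])^{1/2}$. Suppose that $e_{n-1}<\infty$, so that $Y^{(n)}$ is a shift whose drift $\alpha$ satisfies $\|\alpha\|_2^2=\En_{n-1}$. By Proposition~\ref{girs}, $\E[\rho(\alpha)e^{\kappa\En_n}]\le\Lambda$. Since $(z^+)^2\le2e^z$, the variable $V:=(\kappa\En_n+\log\rho(\alpha))^+$ satisfies $\E[V^2]\le2\Lambda$. Now
$$
\kappa\En_n\le V+\int_0^T\alpha\cdot dW+\tfrac12\En_{n-1},
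$$
and taking $L^2$ norms gives $\kappa e_n\le\sqrt{2\Lambda}+\sqrt{e_{n-1}}+\frac12e_{n-1}$. As $\kappa>1/2$, the sequence $\{e_n\}$ is bounded, which implies (\textbf{U}).

\subsection{Proof of 2)}

\paragraph{Step 1.} In this step, we construct the drift and show that the iteration diverges.

Let $t_0:=0$. For $k\ge1$, put $t_k:=t_{k-1}+6k^{-2}$, so that $t_k<\pi^2<T$, and
$$
v_k:=(-1)^k(k^{10},k^9),\qquad x_k(t):=(t-t_{k-1})^+v_k,\qquad G_k:=\{(t,y):t\ge t_k,\ |y-x_k(t)|\le1\}.
$$
For $t\ge t_k$ and $j\ne k$, the distance from $x_k(t)$ to the line $\R v_j$ is at least $6k^8|1/k-1/j|/\sqrt2>2$. So the tube $G_k$ contains no point $(t,y)$ with $y$ within distance $1$ of that line. In particular, the tubes are disjoint. Define
$$b:=\sum_{k\ge1}v_{k+1}\one_{G_k},\qquad v:=v_1.$$
On the event $\{\|W\|_T\le1\}$, which has positive probability, we have
$$b\big(t,W(t)+x_k(t)\big)=v_{k+1}\one_{\{t\ge t_k\}}.$$
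By induction, $Y^{(n)}=W+x_{n+1}$ on this event, so $|Y^{(n)}(T)|\to\infty$ there.

On $G_k$, we have $|y|\ge5k^8$ and $y\cdot v_{k+1}\le(-6k^8+\sqrt2)(k+1)^{10}<0$. Thus $|b(t,y)|\le C|y|^{5/4}$ and $y\cdot b(t,y)\le0$ everywhere. Veretennikov's theorem~\cite{Ve} on bounded Borel drifts gives, by localization, a unique strong solution up to explosion. By It\^o's formula and $y\cdot b\le0$, this solution does not explode and has bounded moments of all orders. Its mean energy is therefore finite.

\paragraph{Step 2.} In this step, we verify (\ref{nov}) for $\kappa<1/2$. Here $C$ denotes absolute constants.

Let $B$ and $y_k$ be the first coordinates of $W$ and $x_k$. Choose a smooth function $\chi$ with $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$, and put
$$
\chi_k(t):=\chi\big(B(t)-y_k(t)\big)\one_{\{t\ge t_k\}},\qquad\beta:=\sum_k(-1)^kk^{10}\chi_k,\qquad J:=\sum_kk^{20}\int_0^T\chi_k\,dt .
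$$
The process $\chi_k$ vanishes identically unless $k\le\bar k:=\|B\|_T^{1/8}$. Apply It\^o's formula on $[t_k,T]$ to a bounded primitive of $\chi$, evaluated at $B-y_k$, and multiply by $(-1)^kk^{10}$. This gives
$$
k^{20}\int_0^T\chi_k\,dt\le\int_0^T(-1)^kk^{10}\chi_k\,dB+Ck^{10}\one_{\{k\le\bar k\}},
$$
and hence $J\le\int_0^T\beta\,dB+C\bar k^{13}$.

For $j<k$, the slopes of $y_j$ and $y_k$ on $[t_k,T]$ differ by at least $k^{10}-j^{10}\ge k^9$. So $\chi_j\chi_k\ne0$ on a set of times of measure at most $8k^{-9}$, and
$$
\int_0^T\beta^2dt\le J+16\sum_{j<k\le\bar k}j^{10}k\le J+16\bar k^{13}.
$$
Combining the last two bounds,
$$
\frac J2\le\int_0^T\beta\,dB-\frac12\int_0^T\beta^2dt+C\|B\|_T^{13/8}.
$$
The exponential of the first two terms on the right has mean at most $1$. The last term has exponential moments of all orders, since $13/8<2$. By H\"older's inequality, $\E[e^{\kappa J}]<\infty$ for every $\kappa<1/2$.

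Finally, $|v_{k+1}|^2/k^{20}\to1$. So for each $\varepsilon>0$, there is a constant $C_\varepsilon$ such that $\|b(W)\|_2^2\le(1+\varepsilon)J+C_\varepsilon$. This proves (\ref{nov}) for every $\kappa<1/2$. \qed

\section{Application in Information Theory}\label{appl}

Regard (\ref{sde}) as a white Gaussian channel with feedback. The mutual information between the message and a process $X$ is
$$
I_T(\xi;X):=\D{\mu_{\xi,X}}{\mu_\xi\times\mu_X}.
$$
For Lipschitz encoders, $I_T(\xi;Y)$ has been approximated by Picard's iteration in~\cite{NH} and by the Euler--Maruyama scheme in~\cite{LH}. Theorem~\ref{main} covers encoders that depend on the current output in an arbitrary Borel way.

\begin{theorem}\label{mi}
Suppose that $f$ satisfies {\rm(\textbf{M})}. Assume either that {\rm(\textbf{U})} holds, or that {\rm(\textbf{P})} holds and $\xi$ takes finitely many values. Then
$$\lim_{n\to\infty}I_T\big(\xi;Y^{(n)}\big)=I_T(\xi;Y)<\infty .$$
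\end{theorem}

\begin{proof}
Under (\textbf{U}), this is the convergence of the first term on the right of (\ref{chain}), which has already been proved.

Now assume (\textbf{P}) and $\xi\in\{1,\dots,M\}$. Let $p_{n,i}$ and $p_i$ be the densities of $\p(\xi=i,\,Y^{(n)}\in\cdot\,)$ and $\p(\xi=i,\,Y\in\cdot\,)$ with respect to $\mu_W$. By 2) of Theorem~\ref{main}, $p_{n,i}\to p_i$ in $L^1(\mu_W)$. The conditional entropy of $\xi$ given $Y^{(n)}$ equals $\int\Psi(p_{n,1},\dots,p_{n,M})\,d\mu_W$, where
$$
\Psi(z):=\sum_iz_i\log\frac{z_1+\dots+z_M}{z_i}.
$$
The function $\Psi$ is continuous on $[0,\infty)^M$, and $0\le\Psi(z)\le(z_1+\dots+z_M)\log M$. By Vitali's theorem, the conditional entropies converge to that of $\xi$ given $Y$. Subtracting them from the entropy of $\xi$ gives the result.
\end{proof}

\begin{remark}
Condition (\textbf{U}) is automatic under the peak power constraint of~\cite{NH}, which says that $\En$ is bounded on $\X$. It also holds in the settings of Corollary~\ref{linear} and of 1) of Theorem~\ref{novikov}. So Theorem~\ref{mi} applies, for example, to every bounded encoder that sees the current output through a quantizer. It gives no rate of convergence for the mutual information.
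\end{remark}

\section*{Appendices}
\appendix

\section{Proof of Proposition~\ref{girs}}\label{appA}

Write $\alpha=\alpha_X$ and $\alpha'=\alpha_{X'}$. Let $\alpha_p$ be $\alpha$, set to zero once $\int_0^t|\alpha|^2ds$ reaches $p$, and let $X_p$ be the corresponding shift. By Girsanov's theorem, $(\xi,X_p)$ has law $\nu$ under $\rho(\alpha_p)\p$. Hence $\E[\rho(\alpha)F(X)\one_{\{\|\alpha\|_2^2<p\}}]\le\int F\,d\nu$, and 1) follows as $p\to\infty$.

We have $\rho(\alpha)\rho(-\alpha)=e^{-\|\alpha\|_2^2}$ and $\E[\rho(-\alpha)]\le1$. The probability in 2) is thus at most $e^{L/2}\E[\one_B(X)\rho(\alpha)^{1/2}\rho(-\alpha)^{1/2}]$. Now 2) follows from 1) and the Cauchy--Schwarz inequality.

For 3), let $\underline\rho:=\min(\rho(\alpha),\rho(\alpha'))$. Since $\log\rho$ is concave, $\rho(\theta\alpha+(1-\theta)\alpha')\ge\underline\rho$ for each $\theta\in[0,1]$. By 1) and Fubini's theorem, $\E\big[\underline\rho\,F[X,X']\big]\le\int F\,d\nu$. Moreover,
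$$
1+F[X,X']\le\big(1+\underline\rho\,F[X,X']\big)\big(1+\rho(-\alpha)+\rho(-\alpha')\big)\,e^{\|\alpha\|_2^2+\|\alpha'\|_2^2}.
$$
Let $U$ be the logarithm of the product of the first two factors, and apply Jensen's inequality to each factor.

\section{Proof of Proposition~\ref{entropy}}\label{appB}

On $(\X,\nu)$, let $f_p:=f\one_{\{\int_0^t|f|^2ds<p\}}$. Define
$$Z:=\exp\Big(\int_0^Tf_p\cdot d\psi-\frac12\|f_p\|_2^2\Big)\quad\text{on }\{\En<p\},$$
and $Z:=0$ on $\{\En=\infty\}$. The definition is consistent in $p$, and $\int Z\,d\nu\le1$. Since $\mu_{\xi,X}\ll\nu$, the stochastic integral evaluated at $(\xi,X)$ is the integral against $dX$; see \cite[Lemma 4.10]{LS}. Substituting $dX=(f(X)+\delta)dt+dW$, we find that $\rho(\alpha_X)Z(X)=\rho(\delta)$. By Proposition~\ref{girs}, for Borel $F\ge0$,
\begin{equation}\label{compare}
\E[\rho(\delta)F(X)]\le\int FZ\,d\nu .
\end{equation}
The case $X=Y$ shows that $\mu_{\xi,Y}\le Z\nu$, and equality follows by comparing total masses. So the right-hand side of (\ref{compare}) is $\E[F(Y)]$. If $\E[\En(Y)]<\infty$, we also get $\D{\mu_{\xi,Y}}{\nu}=\E[\log Z(Y)]=\frac12\E[\En(Y)]$.

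Taking $F=\one_B$ in (\ref{compare}) gives $\mu_{\xi,X}(B)\le\mu_{\xi,Y}(B)+\E[(1-\rho(\delta))^+]$. Applied to $B$ and its complement, this is the first bound. If $\E\|\delta\|_2^2<\infty$ and $G$ is bounded and Borel, Jensen's inequality and (\ref{compare}) give
$$
\E[G(X)]-\tfrac12\E\|\delta\|_2^2=\E[G(X)+\log\rho(\delta)]\le\log\E\big[e^{G(Y)}\big].
$$
The second bound follows from the Donsker--Varadhan formula.

\section{Proof of Proposition~\ref{heat}}\label{appC}

\paragraph{Step 1.} In this step, we treat $c\in C_c^\infty((0,T)\times\R^d;\R^d)$. Let
$$
u(t,y):=w(t)\int_t^T\frac{\E\big[c(r,y+W(r)-W(t))\big]}{w(r)}\,dr,\qquad H:=\nabla u .
$$
The function $u/w$ is smooth with bounded derivatives. Also, $\partial_tu+\frac12\Delta u=qu-c$, and $u$ vanishes at $t=0$ and at $t=T$. So 2) is It\^o's formula. In the rest of this step, all functions are evaluated at $(t,W(t))$. We claim that, for an absolute constant $C_1$,
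\begin{equation}\label{apriori}
\E\|H\|_T^2+\E\|\nabla H\|_2^2\le C_1^2\|c\|_\Hs^2 .
\end{equation}

Put $V:=H^{\mathsf T}c$, and
$$\mathcal DV:=\operatorname{div}V-y\cdot V/t,\qquad\mathcal Ou:=\Delta u-Hy/t.$$
Then $\langle H,\nabla c\rangle=\mathcal DV-c\cdot\mathcal Ou$. Since $dH=(qH-\nabla c)dt+\nabla H\,dW$, we have
\begin{equation}\label{itoH}
|H|^2(t)=\int_0^t\big(2q|H|^2+|\nabla H|^2\big)ds+2\int_0^tc\cdot\mathcal Ou\,ds-2\int_0^t\mathcal DV\,ds+m(t),
\end{equation}
where $m$ is a martingale with $\langle m\rangle(T)\le4\|H\|_T^2\|\nabla H\|_2^2$. At each $t>0$, Gaussian integration by parts gives
$$
\E[\mathcal DV]=0,\qquad\E|\mathcal Ou|^2=\E|\nabla H|^2+t^{-1}\E|H|^2 .
$$
Let $\mathcal A:=\E\int_0^T(2q|H|^2+|\nabla H|^2)dt$, which is finite. As $2q\ge1/t$, we have $\E\|\mathcal Ou\|_2^2\le\mathcal A$. Taking expectations in (\ref{itoH}) at $t=T$ gives $\mathcal A\le2\|c\|_\Hs\mathcal A^{1/2}$, that is,
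$$\mathcal A\le4\|c\|_\Hs^2 .$$

To bound the supremum, we use the forward--backward martingale decomposition of Lyons and Zheng~\cite{LyZ}. The reversed process $\hat W(r):=W(T-r)$ satisfies $d\hat W=-\hat W(T-r)^{-1}dr+d\hat B$, where $(T-r)^{-1}$ is a scalar factor and $\hat B$ is a Brownian motion in the filtration of $\hat W$. The integrals of $V$ against $dW$ formed with right and with left endpoints differ by $\int\operatorname{div}V\,ds$. Hence
$$
\int_0^t\mathcal DV\,ds=-\int_0^tV\cdot dW-\int_{T-t}^TV\big(T-r,\hat W(r)\big)\cdot d\hat B(r).
$$
Both martingales have total quadratic variation $\|V\|_2^2\le\|H\|_T^2\|c\|_2^2$. Put $\mathcal S^2:=\E\|H\|_T^2<\infty$. By (\ref{itoH}) and the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities,
$$\mathcal S^2\le8\|c\|_\Hs^2+C'\mathcal S\|c\|_\Hs$$
for an absolute constant $C'$. This proves (\ref{apriori}).

We also need a bound on $u$ itself. Since $w(t)/w(r)\le\sqrt{t/r}$ for $t\le r$, Minkowski's inequality gives
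$$
(\E|u(t,W(t))|^2)^{1/2}\le\int_t^T\sqrt{t/r}\,\big(\E|c(r,W(r))|^2\big)^{1/2}dr\le\sqrt{t\log(T/t)}\,\|c\|_\Hs .
$$
Together with 2) for $X=W$ and (\ref{apriori}), this yields
\begin{equation}\label{ubound}
\E\int_0^Tq|u|\,dt+\E\|u\|_T\le C_{\lambda,T}\|c\|_\Hs .
\end{equation}
By conditioning on $\xi$, (\ref{apriori}) and (\ref{ubound}) extend to elementary fields.

\paragraph{Step 2.} In this step, we treat general $c$. Choose elementary fields $c_i$ such that $c=\sum_ic_i$ in the norm $\|\cdot\|_\Hs$ and $\sum_i\|c_i\|_\Hs\le2\|c\|_\Hs$. Let $u_i$ be the corresponding solutions. Define $u:=\sum_iu_i$ and $H:=\sum_i\nabla u_i$ wherever the series converge absolutely, and set them to zero elsewhere. On $\X$, put
$$
N:=\sum_i\big(\|\nabla u_i\|_T+\|\nabla^2u_i\|_2\big),
$$
where the norms are taken along the path. By (\ref{apriori}), $\int N^2d\nu\le(4C_1)^2\|c\|_\Hs^2$.

By (\ref{apriori}) and (\ref{ubound}), along $\nu$-almost every path we have
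$$
N+\sum_i\Big(\|u_i\|_T+\int_0^Tq|u_i|\,dt+\|c_i\|_2\Big)<\infty\quad\text{and}\quad\sum_ic_i=c\ \text{ in }L^2[0,T].
$$
By Proposition~\ref{girs}, the same holds almost surely along every shift. This gives 1), and 2) follows by summing It\^o's formulas for the $u_i$.

Finally, let $X^\theta:=\theta X+(1-\theta)X'$. Applying the mean value theorem to each term of the series, we get
\begin{align*}
|u(X)-u(X')|&\le|X-X'|\int_0^1\sum_i|\nabla u_i(X^\theta)|\,d\theta,\\
|H(X)-H(X')|&\le|X-X'|\int_0^1\sum_i|\nabla^2u_i(X^\theta)|\,d\theta .
\end{align*}
The supremum of the first integral and the $L^2[0,T]$ norm of the second are both at most $\int_0^1N(X^\theta)\,d\theta\le(N^2[X,X'])^{1/2}$. This proves 3).

\section{Proof of Proposition~\ref{pot}}\label{appD}

For $z\ge0$, let $\theta_z:=\inf\{t:R(t)>z\}\wedge T$. Then $\{\theta_z<T\}=\{R(T)>z\}$, and the strong Markov property gives
$$
\E\int_0^TR\,g(W)\,dt=\int_0^\infty\E\Big[\one_{\{\theta_z<T\}}\int_{\theta_z}^Tg(W)\,dt\Big]dz\le\mathcal U(g)\int_0^\infty\p(R(T)>z)\,dz .
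$$
This is 1).

For 2), we may assume $a=1$ after dividing $g$ by $a$. Put
$$
\phi(t,x,y):=\E\exp\Big(-\int_t^Tg\big(r,x,y+W(r)-W(t)\big)dr\Big),\qquad\Gamma:=\{\phi\ge\varepsilon\}.
$$
Every measurable $k:[t,T]\to[0,\infty)$, integrable or not, satisfies $\int_t^Tk(r)\exp(-\int_r^Tk)\,dr\le1$. By the Markov property, $\mathcal U(g\phi)\le1$, and hence $\mathcal U(g\one_\Gamma)\le1/\varepsilon$.

Let $M$ be a right-continuous version of the martingale $\E[\exp(-\int_0^Tg(W)ds)\,|\,\mathcal F_t]$, and let $\theta:=\inf\{t:M(t)<\varepsilon\}\wedge T$. For each $t$, we have $M(t)\le\phi(t,\xi,W(t))$ almost surely. By Fubini's theorem, almost surely this holds for almost every $t$. So $\theta<T$ almost surely on the event that $(\xi,W)$ leaves $\Gamma$. By optional stopping,
$$
e^{-1}\,\p\Big(\theta<T,\ \int_0^Tg(W)\,dt\le1\Big)\le\E\big[M(T)\one_{\{\theta<T\}}\big]=\E\big[M(\theta)\one_{\{\theta<T\}}\big]\le\varepsilon,
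$$
which proves 2).

\end{document}
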